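# Truncation and Shock Relaxation in Volterra Local Projections

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Volterra local projection regresses a future outcome on the first $k$ powers of an i.i.d. structural shock and averages the fitted effect of shifting that shock by $\delta$. We determine when this recovers the nonlinear impulse response, for shocks with a positive density whose tails behave like $\exp(-c|x|^\alpha)$. With an observed shock and a nonrandom degree, we obtain three results. First, consistency over finite-variance outcomes fails above a sharp critical degree, which for standard normal shocks is asymptotic to $|\delta|^{-1/2}(\frac12\log n)^{5/4}$. Second, some degree sequence is consistent for all such outcomes if and only if $\alpha>2/3$. Third, a polynomial rate for all shock sizes and all bounded Lipschitz responses is attainable if and only if the log-density is a polynomial, and even then the rate $n^{-1/2}$ is not. We then show that a vanishing version of Ballarin's shock relaxation removes these obstacles. Given a smooth log-density, a Lipschitz response and weakly dependent data with all moments, the same regression becomes $\sqrt n$-consistent and asymptotically normal for the *unrelaxed* response. This holds for every $\alpha>0$, allows estimated shocks, and is uniform over a polynomial range of degrees.

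## 1 Introduction

The simplest way to let large and small shocks have different effects is to add powers of the shock to a regression. Jordà (2005) motivated polynomial local projections (LPs) by the Volterra expansion of a nonlinear time series, and cubic terms are common in applied work (e.g. Tenreyro and Thwaites, 2016). Ballarin (2023) points out that this is a semiparametric method, for which neither the expansion nor its truncation has been justified.

Ballarin's own sieve theory assumes compact support. To keep shocked paths inside that support, he replaces the shift $\delta$ by a *relaxed* shift $\delta\rho(\epsilon_t)$, which changes the estimand. He leaves open unbounded data, confidence intervals, and inference that is uniform in the number of series terms.

In this paper we show that truncation and relaxation are closely connected. Let the shock have tails of order $\exp(-c|x|^\alpha)$. Without relaxation, for an observed shock and a nonrandom degree, the following holds.

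1. **There is a sharp critical degree.** It is of order $(\log n)^{1+1/(2\alpha)}$ if $\alpha>1$, and $(\log n)^{3/2}/\sqrt{\log\log n}$ if $\alpha\le1$. We find the exact constant.
2. **Consistency for all finite-variance outcomes is possible exactly when $\alpha>2/3$.** This differs from the threshold $\alpha=1$ of the moment problem. For $2/3<\alpha<1$, slowly growing degrees fail and faster ones succeed. For $\alpha\le2/3$ and for Student tails, there is a single model in which every degree sequence fails.
3. **A polynomial rate, for all shock sizes and bounded Lipschitz responses, is possible exactly when the log-density is a polynomial.** Even then, and in particular for Gaussian shocks, no degree sequence attains $n^{-1/2}$ for all such responses.

These failures arise because the fitted polynomial is evaluated at shifted shocks, including the most extreme ones. Our last theorem shows that it suffices to relax the shift smoothly at about $2n^{2/5}$ extreme dates. Under smoothness and weak dependence conditions, the same least squares fit then gives $\sqrt n$-inference on the unrelaxed response for every $\alpha>0$. The shock may be a residual from Ballarin's linear first equation, and the degree may be any data-dependent choice between $n^{\eta_0}$ and $n^{1/6}$, for a fixed $\eta_0>0$.

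**Literature Review.** The structural framework is that of Gonçalves et al. (2021) and Ballarin (2023). Kolesár and Plagborg-Møller (2025) describe what linear LPs estimate in nonlinear models. Gonçalves et al. (2026) propose semiparametric LPs that combine a regression with a density ratio, and the preprint *Uniform Inference on Impulse Response Surfaces* (2026) gives simultaneous bands for them, allowing unbounded ratios. Inference on our target is therefore already available by other methods. What is new in Theorem 4.1 is that a single polynomial regression delivers it, under primitive conditions and uniformly in the degree.

The average effect of a shift goes back to Stock (1989), and its influence function appears in Díaz and van der Laan (2012). We use the known fact that a series plug-in implicitly estimates the density ratio (Newey, 1994; Newey and Robins, 2018). Standard series theory requires convergence of the sample Gram matrix (Newey, 1997; Belloni et al., 2015; Chen and Christensen, 2015), which fails here well below the critical degree. The closest threshold result we know is that of Glasserman and Yu (2004), who find a limit of order $\log n$ for estimating Hermite coefficients.

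Our methods draw on approximation theory. The conflict between accuracy and stability is studied for equispaced points by Platte et al. (2011), and for extrapolation by Demanet and Townsend (2019). Lemma A.2 is a variant of an inequality of Coppersmith and Rivlin (1992). Theorem 3.2 uses the Stieltjes–Krein construction of functions with vanishing moments (Akhiezer, 1965), and Theorem 3.3 adapts Bernstein's inverse approximation argument.

Section 2 gives the model. Section 3 treats the unrelaxed estimator and Section 4 the relaxed one. Section 5 concludes, and the Appendix contains all proofs.

Concerning notation: $\mathbb P_n$ is the average over $t=1,\dots,n$, $\|v\|_n^2=\mathbb P_nv^2$, and $\mathcal P_k$ is the space of polynomials of degree at most $k$. Positive constants $c,C$ may change between lines. We write $A_n\prec B_n$ if $\mathbb P(|A_n|>n^\eta B_n)\to0$ for every $\eta>0$.

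## 2 Model Framework

### 2.1 General Model

Ballarin's block-recursive model has the form
$$
X_t=\beta'W_t+\epsilon_t,\qquad \mathbf Y_t=G(X_t,W_t)+\xi_t, \tag{1}
$$
where $W_t$ contains a constant and lags of $(X_t,\mathbf Y_t)$. Let $Y_t$ be a scalar outcome of interest. We need only the following consequence of a stable model of this kind.

**Assumption 1.** The vectors $V_t=(\epsilon_t,\xi_t)$ are i.i.d., and the scalar $\epsilon_t$ is independent of $\xi_t$. It has a continuous, positive density $f=e^{-Q}$ on $\mathbb R$. The outcome is $Y_t=\Phi(V_t,V_{t-1},\dots)$, with $\Phi$ measurable and $\mathbb EY_t^2<\infty$.

Fix a horizon $h\ge0$. Most of our negative results already hold in the following special case.

**Example 2.1 (Regression design).** The noise $\xi_t$ is standard normal and
$$
Y_t=g(\epsilon_{t-h})+\xi_t. \tag{2}
$$

### 2.2 Structural Nonlinear Impulse Responses

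Let $Y_{t+h}(\delta)$ be the outcome when $\epsilon_t$ is replaced by $\epsilon_t+\delta$. Define
$$
g(y)=\mathbb E[Y_{t+h}\mid\epsilon_t=y],\quad U_t=Y_{t+h}-g(\epsilon_t),\quad r(y)=\frac{f(y-\delta)}{f(y)},\quad a=r-1 .
$$
Under the tail assumptions below, $r(\epsilon_t)$ has all moments. A change of variables then gives the unconditional impulse response as
$$
\theta(\delta):=\mathbb E[Y_{t+h}(\delta)-Y_{t+h}]=\mathbb E[g(\epsilon_t+\delta)-g(\epsilon_t)]=\mathbb E[a(\epsilon_t)Y_{t+h}].
$$

**Remark 2.1.** A Volterra expansion in orthogonal form writes $Y_{t+h}$ as a sum of products of orthogonal polynomials in the innovations. A term involving any innovation other than $\epsilon_t$ has mean zero both with and without the shock. For $\theta(\delta)$, truncation at order $k$ therefore amounts to projecting $Y_{t+h}$ on $1,\epsilon_t,\dots,\epsilon_t^k$.

## 3 Estimation

In this section the shock is observed, $\delta\ne0$ is fixed, and a *degree sequence* is a nonrandom sequence $1\le k_n<n$. It may depend on $f$ and $\delta$.

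### 3.1 Volterra Local Projections

Let $\widehat g\in\mathcal P_k$ be the least squares fit of $Y_{t+h}$ on $1,\epsilon_t,\dots,\epsilon_t^k$. We include no further controls, since the shock is independent of the past. The estimator is
$$
\widehat\theta_k=\Lambda_n\widehat g,\qquad \Lambda_np:=\mathbb P_n[p(\epsilon_t+\delta)-p(\epsilon_t)].
$$
Let $w\in\mathcal P_k$ be the polynomial with $\mathbb P_n(wp)=\Lambda_np$ for all $p\in\mathcal P_k$. Then
$$
\widehat\theta_k=\mathbb P_n[w(\epsilon_t)Y_{t+h}]. \tag{3}
$$
In design (2), given the shocks, $\widehat\theta_k$ is thus normal with mean $\mathbb P_n(wg)$ and variance $\|w\|_n^2/n$.

### 3.2 Distributional Assumptions

**Assumption 2.** $Q$ is continuously differentiable outside a compact set. For some $\alpha,c_0>0$, $yQ'(y)/|y|^\alpha\to\alpha c_0$ as $|y|\to\infty$.

This covers normal laws and finite normal mixtures ($\alpha=2$), the Laplace and logistic laws ($\alpha=1$), and all generalized error distributions. One result also treats Student tails.

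**Assumption 2′.** $f(y)\sim C|y|^{-\nu-1}$ as $|y|\to\infty$, for some $\nu>0$.

Put $L=\log n$. Under Assumption 2, define
$$
R=(L/c_0)^{1/\alpha},\qquad \sigma_n=\frac{R}{\alpha L},\qquad d_n=|\delta|+\sigma_n\log L,\qquad k_n^*=L\sqrt{\frac{R}{8d_n}} .
$$
Here $R$ is the size of the largest shock in the sample, and $\sigma_n$ is the scale of the gaps between the largest shocks. The length $d_n$ is the distance over which the fit must be extrapolated. The *critical degree* $k_n^*$ satisfies
$$
k_n^*\sim\frac{L^{1+1/(2\alpha)}}{c_0^{1/(2\alpha)}\sqrt{8|\delta|}}\quad(\alpha>1),\qquad\qquad k_n^*\sim\sqrt{\frac{\alpha L^3}{8\log L}}\quad(\alpha\le1).
$$

### 3.3 The Critical Degree and Consistency

**Theorem 3.1.** *Let Assumptions 1 and 2 hold, and let $k_n$ be a degree sequence.*

*(i) Suppose $\limsup k_n/k_n^*<1$. Suppose also that $k_n\to\infty$ if $\alpha\ge1$, and that $k_n/R\to\infty$ if $\alpha<1$. Then $\widehat\theta_{k_n}\to\theta(\delta)$ in probability.*

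*(ii) If $\limsup k_n/k_n^*>1$, there is $g\in L^2(f)$ such that $\widehat\theta_{k_n}$ is not bounded in probability when $Y_t=g(\epsilon_{t-h})$.*

*(iii) In design (2) with $g$ linear, let $k_n/k_n^*\to x<\infty$. Then $\widehat\theta_{k_n}-\theta(\delta)=O_P(n^{-1/2})$ if $x<1$, and*
$$
|\widehat\theta_{k_n}-\theta(\delta)|=n^{x/2-1+o_P(1)}\quad\text{if }x>1 .
$$

Part (i) needs no smoothness of $g$ and no rate of decay of dependence. For standard normal shocks, $k_n^*\sim|\delta|^{-1/2}(L/2)^{5/4}$. At $\delta=1$, this first-order formula gives $3.5$ for $n=240$ and $11.2$ for $n=10^6$.

**Remark 3.1.** The sample second moment of $\epsilon_t^k$ is at most $(1.1R)^{2k}$ with probability tending to one, while its population value is at least $(2R)^{2k}n^{-C}$. The orthonormalized Gram matrix therefore degenerates once $k$ exceeds a constant multiple of $L$. Since $k_n^*/L\to\infty$, part (i) holds far beyond that point.

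**Theorem 3.2.** *Under Assumption 2, a degree sequence that is consistent for every outcome satisfying Assumption 1 exists if and only if $\alpha>2/3$.*

*If $\alpha\le2/3$, or under Assumption 2′, there is one bounded continuous $g$ such that no degree sequence is consistent in design (2). If $2/3<\alpha<1$, the same is true of all degree sequences with $k_n=o(R)$.*

### 3.4 Rates of Convergence

**Assumption 3.** $W_t$ is a function of $V_{t-1},V_{t-2},\dots$. The vector $Z_t=(Y_t,W_t)$ is stationary, has all moments, and satisfies
$$
\|Z_t-\mathbb E[Z_t\mid V_{t-m},\dots,V_t]\|_{L^2}\le C\exp(-cm^c).
$$
When the shock is observed, $W_t$ is omitted.

This is a geometric physical dependence condition of the type introduced by Wu (2005) and used by Ballarin (2023).

**Theorem 3.3.** *Let Assumptions 1 and 2 hold.*

*(i) If $Q$ is a polynomial, Assumption 3 holds and $L\le k_n=o(k_n^*)$, then $\widehat\theta_{k_n}-\theta(\delta)\prec n^{-1/2}$.*

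*(ii) If $Q$ is a polynomial, then for every degree sequence there is a bounded Lipschitz $g$ such that $\sqrt n(\widehat\theta_{k_n}-\theta(\delta))$ is not bounded in probability in design (2).*

*(iii) Suppose $Q$ is not a polynomial. For every $\delta_0>0$ outside a discrete set, at least one of $\delta=\pm\delta_0$ has the following property. For every degree sequence there is a bounded Lipschitz $g$ such that, in design (2), $n^s(\widehat\theta_{k_n}-\theta(\delta))$ is not bounded in probability for any $s>0$.*

Thus Gaussian shocks permit a nearly parametric rate, while logistic or Laplace shocks permit no polynomial rate. The loss is due to the method: in these designs $\mathbb P_n[a(\epsilon_t)Y_{t+h}]$, which uses the true $f$, is $\sqrt n$-consistent.

## 4 Impulse Response Analysis

### 4.1 Relaxed Shocks

Let $e_t$ be the least squares residual from the first equation of (1), or $e_t=\epsilon_t$ if the shock is observed. Now $\widehat g\in\mathcal P_k$ is the fit of $Y_{t+h}$ on $1,e_t,\dots,e_t^k$, using all observations.

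Consider shocks with $|\delta|\le\mathcal D$. Fix a $C^\infty$ function $\rho_0:[0,\infty)\to[0,1]$ that equals one near zero, has bounded support, and satisfies $\mathcal D\sup|\rho_0'|<1$. Let $b_-$ and $b_+$ be the $\lceil n^{2/5}\rceil$-th smallest and largest of the $e_t$. Define
$$
\rho(y)=\rho_0\big(\operatorname{dist}(y,[b_-,b_+])\big),\qquad \tau(y)=y+\delta\rho(y),
$$
$$
\widetilde\theta_k(\delta)=\mathbb P_n[\widehat g(\tau(e_t))-\widehat g(e_t)].
$$
The function $\rho$ is a relaxation function in Ballarin's sense, with a flat top that widens as $n$ grows. The target remains the unrelaxed $\theta(\delta)$.

### 4.2 Asymptotic Normality

**Assumption 4.** $Q$ is $C^\infty$, and each of its derivatives grows at most polynomially. The function $g$ is locally Lipschitz, and $g'$ grows at most polynomially. If the shock is estimated, then $\mathbb E\epsilon_t=0$ and $\mathbb E[W_tW_t']$ is nonsingular.

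In model (1), $g$ is Lipschitz whenever $G$ is, so censored terms such as $\max(0,X_t)$ are allowed. No additivity of $G$ is needed.

With $a'$ denoting the derivative of $a$, define
$$
\Gamma(\delta)=\mathbb E[W_tW_t']^{-1}\mathbb E[a'(\epsilon_t)U_tW_t],
$$
$$
\Psi_t(\delta)=g(\epsilon_t+\delta)-g(\epsilon_t)-\theta(\delta)+a(\epsilon_t)U_t-\Gamma(\delta)'W_t\epsilon_t .
$$
Let $\Omega(\delta)$ be the long-run variance of $\Psi_t(\delta)$.

To estimate it, let $\widetilde w\in\mathcal P_k$ solve $\mathbb P_n[\widetilde w(e_t)p(e_t)]=\mathbb P_n[p(\tau(e_t))-p(e_t)]$ for all $p\in\mathcal P_k$. Put $\widehat U_t=Y_{t+h}-\widehat g(e_t)$ and
$$
\widehat\Gamma=(\mathbb P_nW_tW_t')^{-1}\mathbb P_n[\rho(e_t)\widetilde w'(e_t)\widehat U_tW_t],
$$
$$
\widehat\Psi_t=\widehat g(\tau(e_t))-\widehat g(e_t)-\widetilde\theta_k(\delta)+\widetilde w(e_t)\widehat U_t-\widehat\Gamma'W_te_t .
$$
The terms in $\Gamma$ and $\widehat\Gamma$ are dropped if the shock is observed. Let $\widehat\Omega_k(\delta)$ be the Bartlett long-run variance estimate from $\widehat\Psi_t$, with a nonrandom bandwidth that tends to infinity and is $n^{o(1)}$.

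**Theorem 4.1.** *Let Assumptions 1, 2, 3 and 4 hold, with any $\alpha>0$, and fix $\eta_0\in(0,1/6)$. Then*
$$
\max_{n^{\eta_0}\le k\le n^{1/6}}\ \sup_{|\delta|\le\mathcal D}\ \big|\widetilde\theta_k(\delta)-\theta(\delta)-\mathbb P_n\Psi_t(\delta)\big|=o_P(n^{-1/2}).
$$
*For any data-dependent $\widehat k$ in this range, $\sqrt n(\widetilde\theta_{\widehat k}-\theta)$ converges weakly in $C[-\mathcal D,\mathcal D]$ to a centered Gaussian process. For each $\delta$ with $\Omega(\delta)>0$,*
$$
\sqrt n\,\big(\widetilde\theta_{\widehat k}(\delta)-\theta(\delta)\big)\big/\widehat\Omega_{\widehat k}(\delta)^{1/2}\ \Rightarrow\ N(0,1).
$$

The exponents $2/5$ and $1/6$ are not optimized. Relaxation avoids extrapolation, which allows degrees that grow as a power of $n$. At such degrees the smoothness of $\rho$ makes the truncation bias negligible.

## 5 Conclusion

With unbounded shocks, the validity of a truncated Volterra LP depends sharply on the degree, on the tail index, and on whether the log-density is a polynomial. Under the conditions of Theorem 4.1, a vanishing relaxation gives standard inference on the original impulse response for every tail index.

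Our negative results concern nonrandom degrees and do not decide the boundary case $k_n\sim k_n^*$. Theorem 4.1 does not cover Student tails, and it concerns LPs rather than Ballarin's iterated estimator. All results are asymptotic, and we have not studied finite-sample performance.

# APPENDIX

## A Proofs

"With high probability" (w.h.p.) means with probability tending to one. For an interval $J$, write $\|p\|_J^2=\int_Jp^2f$. The sample projection on $\mathcal P_k$ is $\widehat\Pi$, and $\epsilon_{(1)}<\dots<\epsilon_{(n)}$ are the ordered shocks. Reflecting the shock if necessary, we take $\delta>0$ whenever a single shock size is considered in Sections A.2–A.4.

### A.1 Preliminaries

We use Jackson's approximation theorems and the following classical inequalities for $p\in\mathcal P_k$ (DeVore and Lorentz, 1993; Borwein and Erdélyi, 1995).

**(P1)** Markov's inequality: $\|p'\|\le Ck^2|I|^{-1}\|p\|$, in both $L^\infty(I)$ and $L^2(I)$.

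**(P2)** For $j=0,1,2$, $|p^{(j)}(y)|\le C(k/\ell)^{j+1/2}\big(\int_{y-\ell}^{y+\ell}p^2\big)^{1/2}$. This combines Bernstein's inequality with the boundedness of the orthonormal Legendre polynomials on $[-\frac12,\frac12]$.

**(P3)** For complex $z$, $|p(z)|\le e^{k\mathsf G(z)}\sup_{[-1,1]}|p|$, where $\mathsf G(z)=\log|z+\sqrt{z^2-1}|\ge0$. One has $\mathsf G(z)\le|z|$ everywhere, and $\mathsf G(z)\le C|\operatorname{Im}z|$ for $|z|\le\frac12$. For $y>0$, $\mathsf G(\pm(1+y))\le\sqrt{2y}$, with asymptotic equality as $y\to0$. The Chebyshev polynomial satisfies $T_k(1+y)\ge\frac12e^{k\mathsf G(1+y)}$.

Assumption 2 gives $Q(y)\sim c_0|y|^\alpha$ and the hazard rate $f(y)/\mathbb P(\epsilon_t>y)\sim\alpha c_0y^{\alpha-1}$. At $y=R(1+o(1))$ the hazard rate is therefore $(1+o(1))/\sigma_n$. The same holds in the left tail. This has three consequences.

**(T1)** On $[-2R,2R]$, $f$ changes by a bounded factor over distances up to $2/L$, and by a factor $n^{o(1)}$ over bounded distances. Under Assumption 2′, both statements hold on $\mathbb R$.

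**(T2)** For fixed $\kappa>0$, the minimum of $f$ on $\{|y|\le\kappa^{1/\alpha}R\}$ and the probabilities $\mathbb P(\pm\epsilon_t>\kappa^{1/\alpha}R)$ are $n^{-\kappa+o(1)}$. The sample extremes are $\pm R(1+o_P(1))$.

**(T3)** For $\lambda>0$, let $J_\lambda$ be the interval leaving probability $L^\lambda/n$ in each tail. Then:

- its endpoints are $\pm R(1+o(1))$, and $f\ge L^\lambda/(2n\sigma_n)$ on it;
- each sample extreme is at distance $(\lambda+o_P(1))\sigma_n\log L$ from it;
- the number of $t$ with $\epsilon_t$ or $\epsilon_t+\delta$ outside it is $\prec1$.

Likewise, $\epsilon_{(n)}-\epsilon_{(n-j)}=(1+o_P(1))\sigma_n\log L$ for $j=\lceil L/\log^2L\rceil$.

Finally, note that $L^{1+c}\le k_n^*\le CL^{3/2}$ for large $n$, and that $k_n^*\sqrt{2d_n/R}=L/2$.

**Lemma A.1.** *Let $J$ be a nonrandom interval on which (T1) holds, with $1\le|J|\le n$ and $n\min_Jf\ge k^2L^3$. Suppose $\max_t|e_t-\epsilon_t|=o_P(1/(k^2L))$. Then w.h.p.*
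$$
\|p\|_J^2\le C\,\mathbb P_n[p(e_t)^2\mathbb I\{e_t\in J\}]\qquad\text{for all }p\in\mathcal P_k .
$$

**Proof.** Divide $J$ into cells $I$ with lengths in $[1/L,2/L]$. Divide each cell into $\lceil C_1k^2\rceil$ equal pieces $I'$. By Chernoff's inequality, w.h.p. the middle third of every piece contains at least $cn|I'|\max_If$ of the $\epsilon_t$. The corresponding $e_t$ lie in $I'$. By (P1) and Cauchy–Schwarz, for $C_1$ large,
$$
\sum_{I'\subset I}|I'|\min_{I'}p^2\ge\int_Ip^2-|I'|\int_I|2pp'|\ge\tfrac12\int_Ip^2 .
$$
Multiply by $\max_If$ and sum over cells. ∎

**Lemma A.2.** *Let $1\le m\le k$. If $E\subset[-1,1]$ meets every subinterval of length $m/(44k^2)$, then $\sup_{[-1,1]}|p|\le2(7k)^m\sup_E|p|$ for all $p\in\mathcal P_k$.*

**Proof.** Let $q(u)=p(\cos u)\sin^mu$, $A=\max|q|$ and $s=m/(4ek)$. We may assume $A>0$. On $\{|y|\le\sqrt{1-e^2s^2}\}$ we have $|p|\le A(es)^{-m}$. Since $\mathsf G((1-e^2s^2)^{-1/2})=\operatorname{artanh}(es)\le2es$, (P3) gives
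$$
\sup_{[-1,1]}|p|\le A(es)^{-m}e^{m/2}\le A(7k)^m .
$$
The first of these bounds shows that $|q(u)|\le Ae^{-m/2}$ when $|\sin u|<s$. So $A$ is attained at some $u_0\in[0,\pi]$ with $\sin u_0\ge s$.

Bernstein's inequality gives $|q'|\le2kA$, so $|q|\ge A/2$ within $1/(4k)$ of $u_0$. The cosine maps the half of this neighborhood facing $\pi/2$ onto an interval of length at least $s/(4k)\ge m/(44k^2)$. That interval meets $E$, so $A\le2\sup_E|p|$. ∎

**Lemma A.3.** *Let $S_n$ be linear maps from a Banach space to random variables, continuous for convergence in probability. If $\{g:S_ng=O_P(1)\}$ is nonmeager, there is $B$ such that, for all $n$ and all $g,g_1,\dots,g_N$,*
$$
\mathbb P(|S_ng|>B\|g\|)\le\tfrac18,\qquad \mathbb P\Big(\max_i|S_ng_i|>B\sum_i\|g_i\|\Big)\le\tfrac14 .
$$

**Proof.** The first bound is the Banach–Steinhaus theorem for topological vector spaces (Rudin, 1991, Theorem 2.5). For the second, apply it to $\sum_i\pm g_i$ with independent random signs. With probability at least $\frac12$, a randomly signed sum is at least as large in absolute value as its largest term. ∎

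### A.2 Theorem 3.1

**Lemma A.4.** *If $k\le xk_n^*$ with $x>0$ fixed, then $\|w-\widehat\Pi a\|_n\prec n^{(x-1)/2}$.*

**Proof.** The norm equals the supremum of $|\mathbb P_n[p(\epsilon_t+\delta)-(rp)(\epsilon_t)]|$ over $p\in\mathcal P_k$ with $\|p\|_n\le1$. It increases with $k$, so take $k=\lfloor xk_n^*\rfloor$. Let $J=J_{7+1/\alpha}$. Lemma A.1 gives $\|p\|_J\le C$ w.h.p. We split $p=p\mathbb I_J+p\mathbb I_{J^c}$.

*The part in $J$.* The functional
$$
B(p)=\mathbb P_n[(p\mathbb I_J)(\epsilon_t+\delta)-(rp\mathbb I_J)(\epsilon_t)]
$$
has mean zero for each fixed $p$. For a $\|\cdot\|_J$-orthonormal basis $\phi_0,\dots,\phi_k$, (T1) gives
$$
\mathbb EB(\phi_i)^2\le\frac2n\int_J\phi_i^2(r+r^2)f\le n^{-1+o(1)} .
$$
Hence $B(p)\prec n^{-1/2}$ uniformly in $p$.

*The part outside $J$.* By (T3), there are $\prec1$ nonzero summands. Also $|p(\epsilon_t)|\le\sqrt n$ for every $t$, so $\mathbb P_n[rp\mathbb I_{J^c}]\prec n^{-1/2}$. It remains to show that
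$$
\max_t|p(\epsilon_t+\delta)|\prec n^{(1+x)/2}. \tag{A.1}
$$

Fix $\eta\in(0,\frac12)$ and let $\lambda=1+2\eta$. Divide $J_\lambda$ into $O(L^{2+\eta})$ intervals with lengths of order $\sigma_nL^{-1-\eta}$. Each has expected count at least $cL^\eta$, so w.h.p. each contains an observation.

After rescaling $J_\lambda$ to $[-1,1]$, the observations have mesh $O(L^{-2-\eta})$. Since $k^2=O(L^3)$, Lemma A.2 applies with $m=O(L^{1-\eta})$. It gives $\sup_{J_\lambda}|p|\prec n^{1/2}$.

Every $\epsilon_t+\delta$ is within $(\lambda+o_P(1))d_n$ of $J_\lambda$. By (P3), $|p(\epsilon_t+\delta)|\prec n^{1/2+x\sqrt\lambda/2}$. As $\eta$ is arbitrary, (A.1) follows. ∎

**Lemma A.5.** *Let $k\ge xk_n^*$ with $x>0$ fixed, and let $\eta\in(0,1)$. Then w.h.p. $\max_t|w(\epsilon_t)|\ge n^{x/2-\eta}$, and hence $\|w\|_n\ge n^{(x-1)/2-\eta}$. Moreover, w.h.p. either $\max_t|w(\epsilon_t)|\ge n^2$, or $|w(\epsilon_t)|\ge n^{x/2-\eta}$ for some $\epsilon_t>(1-\eta)R$.*

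**Proof.** Put $j=\lceil L/\log^2L\rceil$, $m=\lceil L\log L\rceil$ and $k'=\lfloor xk_n^*\rfloor-m-2j$, so that $k'\sim xk_n^*$. With $A=\epsilon_{(1)}$ and $B=\epsilon_{(n-j)}$, define $p\in\mathcal P_k$ by
$$
p(y)=T_{k'}\Big(\frac{2y-A-B}{B-A}\Big)\Big(\frac{y-A}{B-A}\Big)^m\prod_{i=0}^{j-1}(y-\epsilon_{(n-i)})^2 .
$$
On $[A,B]$ the last product is w.h.p. at most $(3R)^{2j}=n^{o(1)}$, so $|p|\prec1$ there. On $[A,(1-\eta)R]$, the middle factor makes $|p|\le n^{-10}$ w.h.p.

By (T2), the number of $t$ with $\epsilon_t+\delta>(1-\eta)R$ is $\prec n^{1-(1-\eta)^\alpha}$. These bounds hold for every $\eta$, and $p$ vanishes at the $j$ largest observations. Therefore
$$
\sum_t|p(\epsilon_t)|\prec1,\qquad \sum_{t:\ \epsilon_t+\delta\le B}|p(\epsilon_t+\delta)|\prec1 .
$$

On $[B,\infty)$ we have $p\ge0$. At $\epsilon_{(n)}+\delta$, the last product is at least $\delta^{2j}$, and by (T3) the argument of $T_{k'}$ is $1+(1+o_P(1))d_n/R$. So (P3) gives $p(\epsilon_{(n)}+\delta)\ge n^{x/2-o_P(1)}$. It follows that
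$$
\sum_tw(\epsilon_t)p(\epsilon_t)=n\Lambda_np\ge n^{x/2-o_P(1)} .
$$
This proves the first claim. If $\max_t|w(\epsilon_t)|<n^2$, the observations below $(1-\eta)R$ contribute at most $n^{-7}$ to the sum, which proves the second. ∎

**Proof of Theorem 3.1.** (i) If $\alpha\ge1$, the shock has a finite exponential moment, so polynomials are dense in $L^2(f)$. For each fixed polynomial $q$, eventually $\|a-\widehat\Pi a\|_n\le\|a-q\|_n$, and the right side converges to $\|a-q\|_{L^2(f)}$. Hence $\|a-\widehat\Pi a\|_n=o_P(1)$.

If $\alpha<1$, then $a$ is continuous and vanishes at infinity. Jackson's theorem on $[-2R,2R]$ gives the same conclusion, because $k_n/R\to\infty$.

In both cases Lemma A.4 yields $\|w-a\|_n=o_P(1)$. By (3),
$$
|\widehat\theta_k-\theta(\delta)|\le\|w-a\|_n\|Y_{t+h}\|_n+|\mathbb P_n[a(\epsilon_t)Y_{t+h}]-\theta(\delta)|, \tag{A.2}
$$
and the ergodic theorem completes the proof.

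(ii) Pass to a subsequence with $k_n\ge xk_n^*$ for some $x>1$. Let $E=((1-\eta)R,\infty)$ and $v=1+\mathbb P(\epsilon_t\in E)^{-1/2}\mathbb I_E$. Form $g_n$ by multiplying $v$ by independent random signs on consecutive intervals of length $n^{-3}$. Then $\|g_n\|_{L^2(f)}\le2$.

The observations lie in distinct intervals w.h.p., so $\mathbb P_n(wg_n)$ is a randomly signed sum. By Lemma A.5, its largest term is w.h.p. at least
$$
\min\{n,\ n^{x/2-\eta-1+(1-\eta)^\alpha/2-o(1)}\},
$$
which diverges when $\eta$ is small. By Fubini's theorem, for some nonrandom choice of signs $|\mathbb P_n(wg_n)|$ is at least this large with probability at least $\frac12-o(1)$. By Lemma A.3, $\mathbb P_n(wg)$ cannot be $O_P(1)$ for every $g\in L^2(f)$.

(iii) For linear $g$, the error is conditionally $N(0,\|w\|_n^2/n)$. We have $\|\widehat\Pi a\|_n\le\|a\|_n=O_P(1)$. Lemmas A.4 and A.5 then give $\|w\|_n=O_P(1)$ if $x<1$, and $\|w\|_n=n^{(x-1)/2+o_P(1)}$ if $x>1$. ∎

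### A.3 Theorem 3.2

The Gram matrix does not converge, but it does concentrate once we condition on the tails.

Let $K=[-M,M]$, with $M=20^{-1/\alpha}R$ under Assumption 2 and $M=n^{1/(20(\nu+1))}$ under Assumption 2′. Within a bounded distance of $K$ we have $f\ge n^{-1/10}$ for large $n$.

Let $\mathcal G$ be generated by the variables $\epsilon_t\mathbb I\{\epsilon_t\notin K\}$, $t\le n$. Given $\mathcal G$, the observations in $K$ are i.i.d. Let $\mu$ be the conditional mean of the empirical measure. It equals the empirical measure outside $K$ and has density $c_nf$ on $K$, where $c_n\to1$ in probability.

Let $\phi_0,\phi_1,\dots$ be the orthonormal polynomials of $\mu$, and put $w_*=\sum_{i\le k}\mathbb E[\Lambda_n\phi_i\mid\mathcal G]\phi_i$. All of these are $\mathcal G$-measurable.

**Lemma A.6.** *Let $k\le L^2$. The following hold uniformly over $p\in\mathcal P_k$.*

*(a) W.h.p., $|p(y)|+|p'(y)|\le L^Cf(y)^{-1/2}\|p\|_\mu$ for $|y|\le M+\delta+1$.*

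*(b) For a $\mathcal G$-measurable function $v$, $(\mathbb P_n-\mu)(pv)\prec n^{-1/2}\|p\|_\mu\sup_K|v|$.*

*(c) $\|p\|_n=(1+o_P(1))\|p\|_\mu$ and $\|w-w_*\|_\mu\prec n^{-2/5}(1+\|w_*\|_\mu)$.*

**Proof.** Apply Lemma A.1 to the two intervals of length $\delta+2$ adjacent to $K$. This gives $\int_{|y|\le M+\delta+2}p^2f\le C\|p\|_\mu^2$ w.h.p. Then (P2) with $\ell=1/L$ proves (a).

The conditional variance of $\mathbb P_n(\phi_iv)$ is at most $\sup_Kv^2/n$. Summing over $i\le k$ proves (b).

By (a), the $\phi_i$ with $i\le k$ are $\prec n^{1/20}$ on $K$ and on $K+\delta$. Their sample Gram matrix thus differs from the identity by $\prec n^{-2/5}$. The same bound holds for the deviation of the vector $(\Lambda_n\phi_i)_{i\le k}$ from its conditional mean. Solving the normal equations for $w$ proves (c). ∎

**Proof of Theorem 3.2.** For $\alpha<1$, $k_n^*/R$ is of order $L^{3/2-1/\alpha}/\sqrt{\log L}$. It tends to infinity if $\alpha>2/3$, and to zero otherwise. Theorem 3.1(i) therefore supplies a consistent sequence whenever $\alpha>2/3$. It remains to prove the negative statements, so assume $\alpha<1$ or Assumption 2′.

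*Step 1: the response.* Choose $\gamma\in(\alpha,1)$, or $\gamma=\frac12$ under Assumption 2′. For $\omega,v>0$ define
$$
\varphi(z)=\exp\{i\omega z-v(1-iz)^\gamma\}.
$$
This function is analytic on the closed upper half-plane, where $|\varphi(z)|\le\exp(-\omega\operatorname{Im}z-c|z|^\gamma)$.

We claim that $\int a\varphi\ne0$ for some $\omega,v>0$. Suppose not, and recall that $a$ is bounded and vanishes at infinity. Letting $v\downarrow0$ shows that the distributional Fourier transform of $a$ vanishes on an open half-line. Since $a$ is real, the transform is supported at the origin. Hence $a$ is a polynomial, and so $a=0$. Then $f$ would be periodic, which is impossible.

Fix such $\omega,v$. Let $g$ be the real or imaginary part of $\varphi/f$, chosen so that $\theta(\delta)=\int agf\ne0$. Then $g$ is continuous and $|g(y)|\le C\exp(-c|y|^\gamma)$.

*Step 2: the degree.* Suppose that $\widehat\theta_{k_n}$ is consistent in design (2), with $k_n=o(R)$ in case $2/3<\alpha<1$. Conditional normality forces $\|w\|_n=o_P(\sqrt n)$. Under Assumption 2, Lemma A.5 then gives $k_n\le3k_n^*$ for large $n$.

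Under Assumption 2′, we claim that $k_n\le L^2$ for large $n$. Otherwise, let $p$ be $(y-\epsilon_{(n)})^2$ times the Chebyshev polynomial of degree $\lfloor L^2\rfloor-2$ on $[\epsilon_{(1)},\epsilon_{(n-1)}]$. On that interval $|p|\le n^C$ w.h.p., and to its right $p\ge0$. The gap $\epsilon_{(n)}-\epsilon_{(n-1)}$ and the sample range are both of exact order $n^{1/\nu}$ in probability. By (P3), $p(\epsilon_{(n)}+\delta)$ exceeds every power of $n$ w.h.p. So does $\|w\|_n\ge\Lambda_np/\|p\|_n$, a contradiction.

In every case we now have $k_n\le L^2$ and $k_n=o(M)$.

*Step 3: near-orthogonality.* Let $p\in\mathcal P_k$. On the upper semicircle of radius $M/2$, (P3) gives
$$
|p(z)|\le e^{Ck\operatorname{Im}z/M}\sup_K|p|\le e^{\omega\operatorname{Im}z}\sup_K|p| .
$$
Move the integral of $p\varphi$ over $[-M/2,M/2]$ to that semicircle, and bound the integral over the rest of $K$ directly. This gives
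$$
\Big|\int_Kp\varphi\Big|\le CMe^{-cM^\gamma}\sup_K|p| .
$$
Since $M^\gamma/L\to\infty$, the factor $e^{-cM^\gamma}$ is smaller than any negative power of $n$. So is $\sup_{K^c}|g|$. With Lemma A.6(a), we obtain $|\mu(pg)|\le n^{-1}\|p\|_\mu$ w.h.p., for all $p\in\mathcal P_k$.

*Step 4: conclusion.* Write
$$
\mathbb P_n(wg)=(\mathbb P_n-\mu)(w_*g)+(\mathbb P_n-\mu)((w-w_*)g)+\mu(wg).
$$
By Lemma A.6(c), $\|w_*\|_\mu=o_P(\sqrt n)$. The first term has conditional mean zero and conditional variance at most $C\|w_*\|_\mu^2/n$. The second is $o_P(1)$ by Lemma A.6(b) and (c), and the third is $o_P(1)$ by Step 3. Thus $\widehat\theta_{k_n}\to0$ in probability, although $\theta(\delta)\ne0$. This contradicts consistency. ∎

### A.4 Theorem 3.3

**Proof of (i).** The function $r$ is entire, and $|r(z)|\le\exp(C+C|z|^{\alpha-1})=n^{o(1)}$ for $|z|\le6R$. Bernstein's bound for functions analytic in an ellipse, with parameter $e$, gives a polynomial $q$ of degree $\lceil L\rceil$ such that
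$$
\sup_{[-2R,2R]}|a-q|\le n^{-1+o(1)}. \tag{A.3}
$$
Apply Lemma A.4 with $x$ arbitrarily small to get $\|w-a\|_n\prec n^{-1/2}$. By Assumption 3 and Hölder's inequality, $a(\epsilon_t)Y_{t+h}$ has summable autocovariances. The claim follows from (A.2). ∎

We prove (iii) next, because (ii) reuses its first step.

**Proof of (iii).** Fix $\delta$ and a degree sequence. Suppose that each bounded Lipschitz $g$ admits some polynomial rate. We show that $r$ then extends to an entire function of finite order.

By Baire's theorem, there is $s\in(0,\frac12)$ such that the rate $n^{-s}$ holds on a nonmeager subset of the Banach space of bounded Lipschitz functions. Conditional normality gives $\|w\|_n=O_P(n^{1/2-s})$, so $k_n\le3k_n^*$ for large $n$ by Lemma A.5. Moreover, Lemma A.3 applies to
$$
S_ng=n^s\Big(\mathbb P_n(wg)-\int agf\Big).
$$

*Step 1: test functions.* Let $M_n=(s/8)^{1/\alpha}R$, $K_n=[-M_n,M_n]$ and $\chi_n(y)=(1-y^2/M_n^2)_+$. Let $\mathcal T_n$ consist of $\chi_n$ times the Legendre polynomials on $K_n$ of degree at most $L^2$, normalized to have supremum one.

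Consider any nonrandom family of at most $L^C$ functions $v$, supported in $K_n$ and with bounded Lipschitz norms at most $L^C$. The family $\mathcal T_n$ is one example. A second moment bound in an orthonormal basis, followed by Lemma A.1, gives
$$
\mathbb P_n(wv)-\int wvf\prec n^{-1/2}\|w\|_n
$$
uniformly over the family. Together with Lemma A.3, this shows that with probability at least $\frac34-o(1)$,
$$
\Big|\int(w-a)vf\Big|\le n^{-3s/4}\quad\text{for all }v\text{ in the family}. \tag{A.4}
$$

We also claim that, for large $n$ and any polynomial $p$ of degree at most $L^2$,
$$
\max_{v\in\mathcal T_n}\Big|\int pvf\Big|\le2n^{-3s/4}\quad\Longrightarrow\quad\sup_{K_n}|p|\le n^{-s/2}. \tag{A.5}
$$
Let $A=\sup_{K_n}|p|$. Expanding one factor $p$ in Legendre polynomials gives $\int p^2\chi_nf\le L^CAn^{-3s/4}$. By (P1), $|p|\ge A/2$ on a subinterval of relative length $cL^{-4}$. With (T2), this gives $\int p^2\chi_nf\ge A^2n^{-s/8-o(1)}$, and (A.5) follows.

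*Step 2: analytic continuation.* Fix Lipschitz functions $v_1,v_2,\dots$ of norm one and compact support, whose span is dense in $C_0(\mathbb R)$. For $n=2^i$, use the family consisting of $\mathcal T_n$, $\mathcal T_{n/2}$, and those of $v_1,\dots,v_i$ that are supported in $K_n$. We may take the $v_m$ to be all tent functions with rational center and width, rescaled to norm one.

For large $i$, let $p_i$ be a realization of $w$ that satisfies (A.4). Both $p_i$ and $p_{i+1}$ are tested against $\mathcal T_{2^i}$. So (A.5) gives $|p_{i+1}-p_i|\le2^{-is/2}$ on $K_{2^i}$.

With $\kappa=\min\{1/(2\alpha),1/2\}$ we have $k_n^*/R\le CL^{1-\kappa}$. Hence (P3) gives
$$
|p_{i+1}(z)-p_i(z)|\le\exp(-ci+C|z|i^{1-\kappa})\qquad(z\in\mathbb C).
$$
The $p_i$ therefore converge locally uniformly to an entire function $p_\infty$ with $|p_\infty(z)|\le\exp(C+C|z|^{1/\kappa})$. By (A.4), $\int(p_\infty-a)v_mf=0$ for every $m$. By continuity, $a=p_\infty$ on $\mathbb R$.

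*Step 3: rigidity.* Suppose this conclusion holds for both $\delta_0$ and $-\delta_0$. Indicating the shock by a subscript, we have $r_{\delta_0}(z)\,r_{-\delta_0}(z-\delta_0)=1$. So $r_{\delta_0}$ has no zeros. By Hadamard's factorization theorem, $Q(y)-Q(y-\delta_0)$ is a polynomial.

It follows that $Q$ is a polynomial plus a continuous $\delta_0$-periodic function $H$. Since $H$ is bounded, it is determined by $Q$ up to a constant. If $Q$ is not a polynomial, then $H$ is nonconstant, and its periods form a discrete set. ∎

**Proof of (ii).** Here $\alpha\ge2$. Suppose the rate $n^{-1/2}$ holds for every bounded Lipschitz $g$. Then $\|w\|_n=O_P(1)$, and $k\le L^2$ for large $n$ by Lemma A.5.

Use Step 1 above with $s=2/5$, so that $K_n$ is the interval $K$ of Lemma A.6. Apply (A.5) to $w-q$, with $q$ from (A.3), and then use Lemma A.6(a) and (c). We find that the $\mathcal G$-measurable event
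$$
\sup_K|w_*-a|\le1 \tag{A.6}
$$
has probability at least $\frac34-o(1)$. We work on this event and on that of Lemma A.6(a).

The polynomial $1+w_*$ is bounded on $[-M,0]$ and is at least $\exp(cM^{\alpha-1})$ at $M$. By (P3), $k\ge cL^{1/2}$.

*Step 1: the kernel on the diagonal.* Let $\mathcal K(x,y)=\sum_{i\le k}\phi_i(x)\phi_i(y)$. Since $\phi_0=1$, we have $\mathcal K(0,0)\ge1$.

Put $u=(\log L)^{3\alpha}$, and let $p_0$ be the Taylor polynomial of $e^{uy}$ of degree $k$. Its error in $L^2(f)$ is at most $\sum_{j>k}(Cu/\sqrt j)^j\to0$.

The measure $e^{2uy}f(y)\,dy$ puts a fraction $1-o(1)$ of its mass on $[\log^2L,M/2]$. To see this, compare the mass to the left of $\log^2L$ with that of $[\log^2L+1,\log^2L+2]$. The ratio is at most $\exp(-2u+C\log^{2\alpha}L)$. The mass to the right of $M/2$ tends to zero, because $u=o(M^{\alpha-1})$.

Hence some nonrandom $y_0\in[\log^2L,M/2]$ has $p_0(y_0)^2f(y_0)\ge\|p_0\|_{L^2(f)}^2/M$. By Markov's inequality for probabilities, $\|p_0\|_\mu^2\le L\|p_0\|_{L^2(f)}^2$ w.h.p. Since $\mathcal K(y_0,y_0)\ge p_0(y_0)^2/\|p_0\|_\mu^2$, we conclude that $\mathcal K(y_0,y_0)f(y_0)\ge L^{-C}$ w.h.p.

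*Step 2: the kernel off the diagonal.* By the Christoffel–Darboux formula, $H(x,y)=(x-y)\mathcal K(x,y)$ is a constant times a $2\times2$ determinant. It therefore satisfies
$$
H(x,x')H(y,y')=H(x,y)H(x',y')-H(x,y')H(x',y).
$$
Take $x=0$, $x'=\ell$, $y=y_0$ and $y'=y_0+\ell$, where $\ell=L^{-C_1}$ and $C_1$ is large. By Step 1 and the derivative bound in Lemma A.6(a), the left side is at least $L^{-C}/f(y_0)$ in absolute value. So for some $x\in\{0,\ell\}$ and $z\in\{y_0,y_0+\ell\}$,
$$
|\mathcal K(x,z)|\sqrt{f(z)}\ge L^{-C}.
$$

Let $g_0,g_1$ be tent functions of height one and width $L^{-C_2}$, centered at $0$ and $\ell$, with $C_2$ large. They are nonrandom. For at least one of them, call it $g$, the projection $p(y)=\int\mathcal K(x,y)g(x)\,d\mu(x)$ satisfies
$$
|p(z)|\sqrt{f(z)}\ge L^{-C},\qquad\|p\|_\mu\le1 .
$$
The choice between $g_0$ and $g_1$ can be made $\mathcal G$-measurably.

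*Step 3: the variance.* Put $\psi(y)=p(y+\delta)-p(y)+w_*(y)(g-p)(y)$. Since $\mathbb P_n(wp)=\Lambda_np$,
$$
\mathbb P_n(wg)=\mathbb P_n\psi+\mathbb P_n[(w-w_*)(g-p)].
$$
The function $g-p$ is $\mu$-orthogonal to $\mathcal P_k$. By Lemma A.6, the last term is therefore $\prec n^{-4/5}$.

We have $g(z)=0$. By (A.6) and Lemma A.6(a),
$$
|\psi(z)|\sqrt{f(z)}\ge L^{-C}(r(z)-1)-L^C\sqrt{r(z+\delta)} .
$$
Here $\log r(z+\delta)\sim\log r(z)\ge c\log^2L$, so the right side exceeds every power of $L$. Near $z$, $\psi$ is a polynomial of degree at most $2k$. By (P2), $\int_K\psi^2f$ also exceeds every power of $L$. On the other hand, (A.6) and Lemma A.6(a) give $\int_K|\psi|f\le L^C$ and $\sup_K|\psi|\le n^{1/10}$.

Apply the Berry–Esseen theorem given $\mathcal G$. The variable $\sqrt n\,\mathbb P_n\psi$ is approximately normal, with a standard deviation exceeding every power of $L$. So for every $C$, with probability at least $\frac34-o(1)$,
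$$
\max_{i=0,1}\Big|\mathbb P_n(wg_i)-\int ag_if\Big|>L^Cn^{-1/2}.
$$
For large $C$, Lemma A.3 bounds this probability by $\frac14$. This is a contradiction. ∎

### A.5 Theorem 4.1

In this section, $\widehat\Pi$ and the sample norms of functions refer to the points $e_t$. Write $e_t=\epsilon_t-\Delta'W_t$, where
$$
\Delta=\mathbb E[W_tW_t']^{-1}\mathbb P_n(W_t\epsilon_t)+o_P(n^{-1/2})=O_P(n^{-1/2}).
$$
Set $\Delta=0$ if the shock is observed. All moments are finite, so the sample maxima of $|W_t|$, $|Y_{t+h}|$ and $|U_t|$ are $\prec1$. Thus $\max_t|e_t-\epsilon_t|\prec n^{-1/2}$.

By (T2), w.h.p. $0.55^{1/\alpha}R\le\pm b_\pm\le0.62^{1/\alpha}R$. We treat $b_\pm$ as nonrandom parameters in this range. All bounds in Steps 1–3 are uniform in $(\delta,b_-,b_+,k)$.

Let $J=\{|y|\le0.65^{1/\alpha}R\}$. It contains the support of $\rho$, with a margin that tends to infinity. Lemma A.1 gives $\|p\|_J\le C\|p\|_n$ w.h.p., for all degrees up to $n^{1/6}$.

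The map $\tau$ is an increasing diffeomorphism that equals the identity outside the support of $\rho$. Define
$$
a_\tau=\frac{(f\circ\tau^{-1})\,(\tau^{-1})'}{f}-1,\qquad \psi_p=p\circ\tau-(1+a_\tau)p,\qquad D(p)=\mathbb P_n\psi_p(e_t).
$$
Both $a_\tau$ and $\psi_p$ vanish outside the support of $\rho$, and $\mathbb E\psi_p(\epsilon_t)=0$. By Assumption 4 and (T1), $a_\tau$ and each of its derivatives are bounded by $n^{o(1)}$. By definition,
$$
\widetilde\theta_k(\delta)=\mathbb P_n[a_\tau(e_t)\widehat g(e_t)]+D(\widehat g). \tag{A.7}
$$

**Step 1: the functional $D$.** By (P2) and (T1), for $p\in\mathcal P_k$, $j=0,1,2$ and $y$ in the support of $\rho$,$$
|p^{(j)}(y)|+|\psi_p^{(j)}(y)|\le n^{o(1)}k^{j+1/2}f(y)^{-1/2}\|p\|_J. \tag{A.8}
$$
A change of variables also gives $\mathbb E\psi_p(\epsilon_t)^2\le n^{o(1)}\|p\|_J^2$.

Let $\phi_i$ now denote the $\|\cdot\|_J$-orthonormal polynomials. For $i\le k$, (A.8) gives $|\psi_{\phi_i}|\le n^{0.42}$. Bernstein's exponential inequality yields the first of the bounds
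$$
\mathbb P_n\psi_{\phi_i}(\epsilon_t)\prec n^{-1/2},\qquad \mathbb P_n\big[W_t\big(\psi_{\phi_i}'(\epsilon_t)-\mathbb E\psi_{\phi_i}'(\epsilon_t)\big)\big]\prec k^{3/2}n^{-1/2}.
$$
The second follows from its martingale version, after truncating $W_t$ at an arbitrarily small power of $n$.

Apart from this truncation, the failure probabilities are smaller than any negative power of $n$. The summands are Lipschitz in $(\delta,b_-,b_+)$ with constant $n^C$. A grid of polynomial size therefore makes both bounds uniform.

Expand $\psi_p(e_t)$ to second order around $\epsilon_t$. Use (A.8), $\int f^{1/2}<\infty$, and the identity $\mathbb E\psi_p'(\epsilon_t)=\mathbb E(\psi_pQ')(\epsilon_t)$. The result is
$$
D(p)-\mathbb P_n\psi_p(\epsilon_t)+(\Delta'\mathbb P_nW_t)\,\mathbb E(\psi_pQ')(\epsilon_t)\prec\frac{k^{5/2}}n\|p\|_J\le n^{-7/12}\|p\|_J. \tag{A.9}
$$
In particular, uniformly over $p\in\mathcal P_k$,
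$$
D(p)\prec\sqrt{k/n}\,\|p\|_n. \tag{A.10}
$$

**Step 2: the fit.** We first show that
$$
\sup_y\Big|\sum_tU_t\mathbb I\{e_t\le y\}\Big|\prec\sqrt n. \tag{A.11}
$$
Start with $\epsilon_t$ in place of $e_t$. Replace $U_t$ by its conditional expectation given $V_{t-m},\dots,V_{t+h}$, where $m=\lceil L^C\rceil$ makes the $L^2$ error at most $n^{-2}$. The summands are then $(m+h)$-dependent. They have mean zero, because $\mathbb E[U_t\mid\epsilon_t]=0$.

Split the sum into independent subsequences and apply Rosenthal's inequality. Each $L^q$ norm of the sum is at most $C_qm\sqrt n$. This controls the sum at the quantiles of $f$ of orders $i/n$. Between consecutive quantiles there are $\prec1$ observations.

Finally, $f$ is bounded, so passing from $\epsilon_t$ to $e_t$ changes $\prec\sqrt n$ indicators, uniformly in $y$. This proves (A.11).

Now let $p\in\mathcal P_k$ satisfy $\sum_tp(e_t)^2\le1$. Each set $\{\pm p>s\}$ is a union of at most $k+1$ intervals and contains at most $s^{-2}$ observations. Integrating over $s$ and using (A.11),
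$$
\sum_tp(e_t)U_t\prec\int_0^1\min\{s^{-2},k\sqrt n\}\,ds\le2k^{1/2}n^{1/4}.
$$
Thus $\|\widehat\Pi U\|_n\prec k^{1/2}n^{-1/4}$.

By Jackson's theorem, there is a nonrandom $g_k\in\mathcal P_k$ with $\sup_{[-2R,2R]}|g-g_k|\le n^{o(1)}/k$. Since $\widehat g-g_k$ is the projection of $U_t+g(\epsilon_t)-g_k(e_t)$,
$$
\|\widehat g-g_k\|_n\prec\zeta:=k^{-1}+k^{1/2}n^{-1/4},\qquad k^{1/2}\zeta\le n^{-\eta_0/2}+n^{-1/12}. \tag{A.12}
$$
By (A.10), $D(\widehat g-g_k)=o_P(n^{-1/2})$.

**Step 3: the expansion.** The function $a_\tau$ is smooth and $k\ge n^{\eta_0}$. Apply Jackson's theorem to $a_\tau'$, with sufficiently many derivatives, and integrate. This gives $q\in\mathcal P_k$ with $|a_\tau-q|+|a_\tau'-q'|\le n^{-2}$ on $[-2R,2R]$.

The regression residuals are orthogonal to $q$. Hence, up to $o_P(n^{-1/2})$, the first term of (A.7) equals $\mathbb P_n[a_\tau(e_t)Y_{t+h}]$. By a Taylor expansion, this is
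$$
\mathbb P_n[a_\tau(\epsilon_t)Y_{t+h}]-\Delta'\,\mathbb P_n[a_\tau'(\epsilon_t)Y_{t+h}W_t]+o_P(n^{-1/2}).
$$

For the second term of (A.7), apply (A.9) to $g_k$. Define $\psi_g$ by the same formula as $\psi_p$. The difference $\psi_{g_k}-\psi_g$ has mean zero and is bounded by $n^{o(1)}/k$. Hoeffding's inequality and the grid argument give $\mathbb P_n(\psi_{g_k}-\psi_g)(\epsilon_t)=o_P(n^{-1/2})$.

On $\{|y|<0.55^{1/\alpha}R-\mathcal D\}$ we have $\tau(y)=y+\delta$ and $a_\tau=a$. The fraction of observations outside this set is $\prec n^{-0.55}$, and each of their summands is $\prec1$. So we may replace $\tau$ by the pure shift and $a_\tau$ by $a$, at cost $o_P(n^{-1/2})$.

Similarly, integrating by parts,
$$
\mathbb E(\psi_{g_k}Q')(\epsilon_t)\to\mathbb E\big[g'(\epsilon_t+\delta)-(rg)'(\epsilon_t)\big]=-\mathbb E(a'g)(\epsilon_t).
$$
By the uniform ergodic theorem, $\mathbb P_n[a'(\epsilon_t)Y_{t+h}W_t]$ converges to its mean uniformly in $\delta$. Since $W_t$ is independent of $\epsilon_t$, collecting terms gives
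$$
\widetilde\theta_k(\delta)=\mathbb P_n\big[g(\epsilon_t+\delta)-g(\epsilon_t)+a(\epsilon_t)U_t\big]-\Delta'\,\mathbb E[a'(\epsilon_t)U_tW_t]+o_P(n^{-1/2}).
$$
Substituting the expansion of $\Delta$ proves the first claim.

**Step 4: weak convergence.** By Assumption 3 and Hölder's inequality, the $L^2$ errors in approximating $\Psi_t(\delta)$ by functions of $V_{t-m},\dots,V_{t+h}$ are summable in $m$. The central limit theorem for such functions of an i.i.d. sequence gives finite-dimensional convergence (Billingsley, 1968, Theorem 21.1).

By Assumption 4, the same bounds hold for $\Psi_t(\delta_1)-\Psi_t(\delta_2)$ with an extra factor $|\delta_1-\delta_2|$. Therefore
$$
n\,\mathbb E\big|\mathbb P_n[\Psi_t(\delta_1)-\Psi_t(\delta_2)]\big|^2\le C|\delta_1-\delta_2|^2 ,
$$
and Kolmogorov's criterion gives tightness.

**Step 5: the variance estimate.** Fix $\delta$. The bounds below are uniform in $k$.

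The polynomial $\widetilde w-\widehat\Pi a_\tau$ represents $D$, so (A.10) gives $\|\widetilde w-q\|_n\prec\sqrt{k/n}$. By (A.12), $\|\widehat U-U\|_n\prec\zeta$, and hence $\max_t|\widehat U_t|\prec1+\sqrt n\,\zeta$. Thus
$$
\|(\widetilde w-a_\tau)\widehat U\|_n\prec\sqrt{k/n}+k^{1/2}\zeta .
$$

Also $\mathbb P_n[f(\epsilon_t)^{-1}\mathbb I_J(\epsilon_t)]\prec1$, since its expectation is $|J|$. Combined with (A.8), this yields
$$
\|(\widehat g-g_k)\circ\tau-(\widehat g-g_k)\|_n\prec k^{1/2}\zeta,\qquad \|\rho\,(\widetilde w'-a_\tau')\|_n\prec k^2n^{-1/2}.
$$
Now replace $e_t$ by $\epsilon_t$, $g_k$ by $g$, and $\tau$ by the shift, as in Step 3. For some $c>0$ we obtain $|\widehat\Gamma-\Gamma|\prec n^{-c}$ and $\|\widehat\Psi-\Psi\|_n\prec n^{-c}$.

The bandwidth is $n^{o(1)}$, so $\widehat\Omega_k$ differs by $o_P(1)$ from the Bartlett estimate based on $\Psi_t$. That estimate is consistent: the autocovariances are summable, and the sample autocovariance at lag $j$ has variance $O((1+j)/n)$. Slutsky's lemma completes the proof. ∎
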